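# Causal Inference for Circular Data with Two-Way Fixed Effects: Nearly Matching Minimax Bounds for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-way fixed effects are a standard remedy for unmeasured confounding. With a linear outcome, the precision left after removing them is governed by the residual degrees of freedom. In this article, we find the corresponding law for the average direction treatment effect (ADTE) and the average length treatment effect (ALTE) of a circular outcome. We assume independent records, ignorability and overlap given the hidden confounders, and errors whose first trigonometric moment is constant within each arm and has length at least a known $\varrho$. The propensity scores and error distributions are otherwise unknown. For every design, the minimax mean squared error is the reciprocal of one plus the expected residual degrees of freedom *after each record is deleted with probability $1-\varrho^2$*. This holds up to an arbitrarily small change in $\varrho$ and a factor subpolynomial in those degrees of freedom. The upper bound is attained by a ratio of two averages over cycles of the design. In sparse random designs, the optimal error jumps from $n^{-1/2+o(1)}$ to a constant as $\varrho$ falls below an explicit value, whereas a linear outcome allows root-$n$ estimation at every noise level.

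## 1 Introduction

*Circular data* record quantities such as the time of falling asleep, the phase of a biological rhythm or the heading of an animal. Wu (2025) introduced two causal estimands for such outcomes, the average direction treatment effect (ADTE) and the average length treatment effect (ALTE). That article shows that inverse probability weighting estimates both at the root-$n$ rate when all confounders are measured and the propensity score is logistic. Its application, the sleep of railroad dispatchers, suggests the next question. A person's chronotype and a workplace's routine can affect both treatment and sleep, and are rarely recorded.

For linear outcomes, such confounders are absorbed by one fixed effect per person and one per workplace or date (Abowd et al., 1999). The design is then a bipartite graph. Jochmans and Weidner (2019) related its connectivity to the accuracy of the estimated fixed effects, and Halkiewicz (2026) used its cycles for exact inference on a treatment coefficient. For non-Euclidean outcomes, Zhou et al. (2025) developed difference-in-differences from Fréchet means of large groups. Their spaces must be uniquely geodesic, which the circle is not. We know of no work on how well a circular treatment effect can be estimated when each fixed effect may be seen only a few times.

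In this article, we answer that question for every two-way design, under the model of Section 2. Let $D(s)$ be the expected residual degrees of freedom when each record is kept with probability $s$. For a linear outcome the effective sample size is $D(1)$, and the noise level only contributes a constant factor. We prove that for a circular outcome it is $D(\varrho^2)$, up to a small change in $\varrho$ and a subpolynomial factor. Hence the concentration of the errors determines the *rate* of convergence, and can rule out consistency altogether.

The closest mathematical work concerns synchronization, in which hidden angles or signs are recovered from noisy differences (Singer, 2011). We borrow several ideas from it and from related fields.

- Sums of phases around closed loops go back to Jennison (1958). Mossel et al. (2015) used cycles to estimate the parameters of a sparse block model above a sharp threshold.
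- Abbe et al. (2018) averaged products along random paths of a grid, and bounded the variance by the overlap of two paths.
- Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) bounded the information about hidden signs by percolation probabilities.

These results do not give rates for a structural parameter on a general graph. Two further steps are needed. The first constructs, on any graph, cycle weights with nearly the smallest possible overlap. The second converts information about the hidden effects into information about the treatment effect.

Section 2 gives the model. Section 3 presents the estimators and the main theorem. Section 4 evaluates the rate in three families of designs, and Section 5 summarizes. The main proofs are in the Supporting Information.

## 2 Treatment Effects for Circular Outcome with Fixed Effects

### 2.1 Two-Way Designs

A *design* $G$ consists of records $e=1,\dots,n$, each belonging to one row (say, a person) and one column (say, a workplace). We regard rows and columns as vertices and records as edges, with parallel edges allowed. A *cycle* is a closed path without repeated vertices, identified with its edge set. Two parallel edges form a cycle of length two.

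For a set $F$ of records, let
$$d(F)\triangleq |F|-\#\text{vertices}+\#\text{components}$$
in the graph formed by $F$. This is the residual degrees of freedom of a regression on row and column indicators using only $F$. Let $G_s$ contain each record independently with probability $s$, and define
$$D(s)\triangleq E\,d(G_s).$$
Adding an edge raises $d$ by one if its endpoints are already connected, and otherwise leaves $d$ unchanged. Therefore
$$D'(s)=\sum_{e=1}^n P(\text{the endpoints of }e\text{ are connected in }G_s\setminus\{e\}). \tag{1}$$
In particular, $D$ is nondecreasing and convex, with $0\le D\le n$. It depends on the design alone and is easily evaluated by simulation.

For comparison, consider a linear outcome with error variance $\sigma^2$. The least squares estimate of a treatment coefficient has conditional precision $\mathbf A^\top \mathbf M\mathbf A/\sigma^2$, where $\mathbf A$ is the treatment vector and $\mathbf M$ projects off the fixed effects. When treatments are fair coins, the expected precision is $D(1)/(4\sigma^2)$.

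### 2.2 Counterfactual Framework

Record $e$ has a treatment $A_e\in\{0,1\}$ and circular potential outcomes $\Theta_e^{(1)},\Theta_e^{(0)}$. We observe $A_e$ and $\Theta_e=\Theta_e^{(A_e)}$. All probabilities are conditional on the design and on the unmeasured confounders. For given $\varrho\in(0,1)$ and $\eta\in(0,1/2)$, we assume the following.

- **(C1)** *Independence.* The triples $(A_e,\Theta_e^{(1)},\Theta_e^{(0)})$ are independent across records.
- **(C2)** *Latent ignorability.* $A_e$ is independent of $(\Theta_e^{(1)},\Theta_e^{(0)})$.
- **(C3)** *Overlap.* $\pi_e\triangleq P(A_e=1)\in[\eta,1-\eta]$.
- **(C4)** *Two-way structure.* There are row angles $u$, column angles $v$, and complex numbers $\lambda_0,\lambda_1$ with $|\lambda_a|\ge\varrho$, such that
$$E\exp(i\Theta_e^{(a)})=\lambda_a\exp(ix_e),\qquad x_e\triangleq u_{\mathrm{row}(e)}+v_{\mathrm{col}(e)}.$$

The $\pi_e$ are unknown and may depend on the fixed effects in any way. Condition (C4) says that $\Theta_e^{(a)}=x_e+\varepsilon_e^{(a)}$ modulo $2\pi$, where the error has first trigonometric moment $\lambda_a$. Its distribution may be skewed or multimodal and may otherwise vary between records.

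The mean resultant vector of the population under treatment $a$ is
$$\phi^{(a)}\triangleq n^{-1}\sum_e E\exp(i\Theta_e^{(a)})=\lambda_a\bar x,\qquad \bar x\triangleq n^{-1}\sum_e\exp(ix_e).$$
With $\zeta\triangleq\lambda_1/\lambda_0$, our estimands are
$$\tau\triangleq\arg\zeta,\qquad \xi\triangleq|\phi^{(1)}|-|\phi^{(0)}|=(|\zeta|-1)|\phi^{(0)}|.$$
Here $\xi$ is the ALTE of Wu (2025), and $\tau$ is the ADTE whenever the latter is defined, that is, when $\bar x\neq0$.

Every cycle $C$ has even length. Give its edges alternating signs $c_e=\pm1$, fixing one of the two choices, and put
$$W_C\triangleq\exp\Big(i\sum_{e\in C}c_e\Theta_e\Big).$$
We say that $C$ has *type* $(j,k)$ if it has $j$ treated edges of sign $+1$ and $k$ treated edges of sign $-1$.

**Lemma 2.1 (Cycle identity).** *Assume (C1), (C2) and (C4). If $C$ has length $L$ and type $(j,k)$, then*
$$m_C\triangleq E(W_C\mid\mathbf A)=|\lambda_0|^L\zeta^{j}\bar\zeta^{\,k}.$$
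*For any two cycles,*
$$|E(W_C\overline{W}_{C'}\mid\mathbf A)|\le|m_Cm_{C'}|\,\varrho^{-2|C\cap C'|}.$$

The proof is in Appendix A. The fixed effects cancel, but the signal of a cycle decays exponentially with its length. In a design with few short cycles, one must therefore average over very many overlapping ones.

## 3 Methodology

### 3.1 Cycle-Weighted Estimators

Let $\nu$ be a probability distribution on the cycles of one length $L$, chosen from the design alone. Let $\nu_{jk}$ be the total weight of the cycles of type $(j,k)$, and define the normalized average
$$S_{jk}\triangleq\nu_{jk}^{-1}\sum_{C\text{ of type }(j,k)}\nu(C)W_C .$$
Choose $(j,k)$ to maximize $\min(\nu_{jk},\nu_{j+1,k})$. This choice does not involve the outcomes. Motivated by Lemma 2.1, we set
$$\widehat\zeta\triangleq\frac{S_{j+1,k}}{S_{jk}},\qquad
\widehat\tau\triangleq\arg\widehat\zeta,\qquad
\widehat\xi\triangleq(|\widehat\zeta|-1)\Big|\frac1n\sum_e\widehat\zeta^{-A_e}\exp(i\Theta_e)\Big|. \tag{2}$$
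We take $\widehat\zeta=1$ if the ratio is zero or undefined, and we truncate $\widehat\xi$ to $[-1,1]$. Neither the fixed effects nor the propensity scores are estimated.

The quality of the weights is measured by their *energy*
$$\mathcal E(\nu)\triangleq\sum_{C\cap C'\neq\emptyset}\nu(C)\nu(C')\,\varrho^{-2|C\cap C'|}.$$

### 3.2 Theoretical Results

We write $|\widehat\tau-\tau|$ for distance along the circle. The first result holds for any weights.

**Theorem 3.1.** *Under (C1)–(C4),*
$$E|\widehat\tau-\tau|^2\le18\pi^2\eta^{-2}L^4\mathcal E(\nu),\qquad
E(\widehat\xi-\xi)^2\le K\{L^4\mathcal E(\nu)+n^{-1}\},$$
*where $K$ depends only on $\varrho$ and $\eta$.*

The next result shows that good weights exist whenever the thinned design has many degrees of freedom.

**Theorem 3.2.** *Let $0<s_-<\varrho^2$. There are constants $K$ and $m_*$, depending only on $s_-$ and $\varrho$, such that every design with $D(s_-)\ge m_*$ admits $L$ and $\nu$ with*
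$$L^4\mathcal E(\nu)\le\frac{\exp[K\{\log D(s_-)\}^{3/4}]}{D(s_-)}.$$

Let $R_\tau(G)$ and $R_\xi(G)$ be the minimax mean squared errors for $\tau$ and $\xi$ over all distributions satisfying (C1)–(C4). Our main result shows that no estimator does substantially better than (2).

**Theorem 3.3.** *Let $0<s_-<\varrho^2<s_+<1$. There are constants $c,K>0$, depending only on $(s_-,s_+,\varrho,\eta)$, such that for every design $G$, with $D_\pm\triangleq1+D(s_\pm)$,*
$$\frac{c}{D_+}\ \le\ R_\tau(G),\ R_\xi(G)\ \le\ \frac{\exp\{K(1+\log D_-)^{3/4}\}}{D_-}.$$
*Moreover:*

*(i) The upper bound is attained by (2), with $(L,\nu)$ minimizing $L^4\mathcal E(\nu)$ and with $\widehat\zeta=1$ if there is no cycle.*

*(ii) The lower bound persists if the outcomes are required to have smooth densities and $|\phi^{(0)}|,|\phi^{(1)}|\ge c$.*

The theorem is nonasymptotic and places no condition on the degrees, balance or connectivity of the design. Part (ii) shows that the difficulty does not come from a poorly defined mean direction. If the $\pi_e$ were known, inverse probability weighting would have mean squared error $O(1/n)$ in that submodel. Since $\eta$ may be close to $1/2$, any fixed amount of hidden confounding is enough to bring about the slower rate.

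**Corollary 3.1.** *Consider a sequence of designs with $n$ records and functions $D_n$.*

*(i) If $D_n(s)\to\infty$ for some $s<\varrho^2$, both effects have uniformly consistent estimators. If $D_n(s)$ is bounded for some $s>\varrho^2$, neither does.*

*(ii) Suppose $\log\{1+D_n(s)\}/\log n\to h(s)$ for all $s$ near $\varrho^2$, with $h$ continuous at $\varrho^2$. Then both minimax risks equal $n^{-h(\varrho^2)+o(1)}$.*

Part (i) is immediate from Theorem 3.3, and part (ii) follows by letting $s_\pm\to\varrho^2$ after $n\to\infty$. The three theorems are proved in Appendices B, C and D.

## 4 Examples

### 4.1 Well-Replicated Designs

If there are $N$ rows and columns in total, then $D(s)\ge sn-N$. Hence both risks are $n^{-1+o(1)}$ whenever $\limsup N/n<\varrho^2$, however the records are arranged.

### 4.2 Sparse Random Designs

Take $N$ rows and $N$ columns, and observe each cell independently with probability $\kappa/N$, where $\kappa>1$. Then $G_s$ is a design of the same kind with mean degree $s\kappa$.

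If $s\kappa>1$, the number of edges in its giant component exceeds the number of vertices by a positive multiple of $N$, with probability tending to one (Bollobás et al., 2007). Thus $D(s)$ is of order $n$. If $s\kappa<1$, its expected number of cycles is at most $\sum_L(s\kappa)^L$, so $D(s)$ is bounded in probability. By Theorem 3.3, in probability over the design,
$$R_\tau,\ R_\xi\quad\text{are}\quad
\begin{cases}n^{-1+o(1)}&\text{if }\varrho>\kappa^{-1/2},\\
\text{bounded away from }0&\text{if }\varrho<\kappa^{-1/2}.\end{cases}$$
With three records per person, the transition is at $\varrho\approx0.577$. A linear analysis of the same design keeps at least about a third of its degrees of freedom.

The failure for $\tau$ also occurs if the errors are known to be wrapped Cauchy with resultant length $\varrho$, the family simulated by Wu (2025). To see this, draw the fixed effects uniformly and the treatments as fair coins. Given $\mathbf A$, the density of the outcomes with respect to the uniform law has Fourier coefficients of modulus $\varrho^{\|\mathbf k\|_1}$ at integer vectors $\mathbf k$ with zero row and column sums. All other coefficients vanish. Each such $\mathbf k$ is a sum of signed cycles without cancellation, so the squared $L^2$ norm of the density is at most
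$$V=\prod_C(1-\varrho^{2|C|})^{-2}.$$
This is bounded in probability when $\kappa\varrho^2<1$. By the Cauchy–Schwarz inequality, any estimator falls within $\epsilon$ of a uniformly drawn $\tau$ with probability at most $(V\epsilon/\pi)^{1/2}$.

### 4.3 Intermediate Rates

Let the design consist of $n/L$ disjoint cycles of length $L\sim a\log n$. Then $D(s)=(n/L)s^L$, and both risks equal
$$n^{-\max\{0,\,1-2a\log(1/\varrho)\}+o(1)}.$$
As $\varrho$ varies, every exponent in $[0,1)$ occurs on this one sequence of designs.

## 5 Summary

For circular outcomes satisfying (C1)–(C4), removing two-way fixed effects costs about as much as deleting a random fraction $1-\varrho^2$ of the records before a linear analysis. The same law governs the ADTE and the ALTE on every design.

Several questions remain open. The bounds differ by a subpolynomial factor and do not decide what happens exactly at a transition. The rate lower bound concerns the class of all error distributions, not each fixed family. Condition (C4) excludes a mean direction effect or a concentration that varies between records. Finally, we do not claim that the optimal weights can be computed in polynomial time.

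## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30, 1066-1090.

Abbe, E., Massoulié, L., Montanari, A., Sly, A. and Srivastava, N. (2018). Group synchronization on grids. *Mathematical Statistics and Learning*, 1, 227-256.

Abowd, J. M., Kramarz, F. and Margolis, D. N. (1999). High wage workers and high wage firms. *Econometrica*, 67, 251-333.

Bollobás, B., Janson, S. and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 31, 3-122.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. *Physical Review D*, 38, 2009-2012.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194, 475-495.

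Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Jennison, R. C. (1958). A phase sensitive interferometer technique for the measurement of the Fourier transforms of spatial brightness distributions of small angular extent. *Monthly Notices of the Royal Astronomical Society*, 118, 276-284.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica*, 87, 1543-1560.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 431-461.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2, 1-24.

Singer, A. (2011). Angular synchronization by eigenvectors and semidefinite programming. *Applied and Computational Harmonic Analysis*, 30, 20-36.

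Wu, K. H. (2025). Causal inference for circular data. arXiv:2507.19889.

Zhou, Y., Kurisu, D., Otsu, T. and Müller, H. G. (2025). Geodesic difference-in-differences. arXiv:2501.17436.

---

# Supporting Information

## A Proof of Lemma 2.1

Given $\mathbf A$, the variables $\exp(i\Theta_e)$ are independent with means $\lambda_{A_e}\exp(ix_e)$. Each vertex of $C$ meets one edge of each sign, so $\sum_{e\in C}c_ex_e=0$. There are $L/2$ edges of each sign, which gives the formula for $m_C$.

In $W_C\overline W_{C'}$, an edge belonging to exactly one cycle contributes a factor whose mean has modulus $|\lambda_{A_e}|$. A shared edge contributes a factor whose mean has modulus at most $1\le|\lambda_{A_e}|^2\varrho^{-2}$. Multiplying over the edges gives the inequality. $\square$

## B Proof of Theorem 3.1

*Part 1: Two adjacent types have substantial weight.*

Single out one edge of sign $+1$ in each cycle. Draw $C$ from $\nu$, independently of $\mathbf A$. The type of its other $L-1$ edges takes at most $(L/2)(L/2+1)\le L^2/2$ values, so some value $(j_0,k_0)$ has probability at least $2/L^2$. Applying (C1) and (C3) to the remaining edge gives
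$$E\nu_{j_0k_0}\ge2\eta/L^2,\qquad E\nu_{j_0+1,k_0}\ge2\eta/L^2 .$$
Edge-disjoint cycles have independent types, so every $\nu_{jk}$ has variance at most $\mathcal E(\nu)$.

Put $\Delta=\eta^{-2}L^4\mathcal E(\nu)$. Let $\mathcal G$ be the event that both types selected in (2) have weight at least $\eta/L^2$. Chebyshev's inequality gives $P(\mathcal G^c)\le2\Delta$.

*Part 2: The ratio.*

Condition on $\mathbf A$ in $\mathcal G$. Let $\epsilon_0$ and $\epsilon_1$ be the relative errors of $S_{jk}$ and $S_{j+1,k}$ about their conditional means. By Lemma 2.1,
$$\widehat\zeta/\zeta=(1+\epsilon_1)/(1+\epsilon_0)$$
whenever both averages are nonzero. Edge-disjoint cycles have conditionally independent $W_C$. The second part of Lemma 2.1 therefore gives
$$E(|\epsilon_l|^2\mid\mathbf A)\le\mathcal E(\nu)/(\eta/L^2)^2=\Delta,\qquad l=0,1.$$
If both $|\epsilon_l|\le1/2$, then $|\widehat\zeta/\zeta-1|\le2|\epsilon_1-\epsilon_0|$. Otherwise $4(|\epsilon_0|^2+|\epsilon_1|^2)\ge1$. In either case, $\min(1,|\widehat\zeta/\zeta-1|^2)\le8(|\epsilon_0|^2+|\epsilon_1|^2)$. Hence
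$$E\min(1,|\widehat\zeta/\zeta-1|^2)\le18\Delta. \tag{B.1}$$
Since $|\arg z|\le\pi\min(1,|z-1|)$, the bound for $\widehat\tau$ follows.

For $\widehat\xi$, note that $\varrho\le|\zeta|\le1/\varrho$. The average $n^{-1}\sum_e\zeta^{-A_e}\exp(i\Theta_e)$ has mean $\phi^{(0)}$ and variance at most $1/(n\varrho^2)$. On the disc $|\widehat\zeta/\zeta-1|\le1/2$, the expression for $\widehat\xi$ is Lipschitz in $\widehat\zeta$, with a constant depending only on $\varrho$. Outside that disc we use $|\widehat\xi-\xi|\le2$. Together with (B.1), this gives the second bound. $\square$

## C Proof of Theorem 3.2

We pack short cycles into a randomly thinned design, and weight each cycle by its probability of being used. Such weights are *spread* in the sense of Frankston et al. (2021). We first show that long cycles can be ignored.

**Lemma C.1.** *Let $H$ be a graph with $d(H)\le M$ and no cycle of length at most $2\ell$, where $\ell\ge1$ is an integer. Keep each edge independently with probability $\exp(-\epsilon)$. The resulting graph $H'$ satisfies*
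$$E\,d(H')\le2M^3\exp(-\epsilon\ell).$$

*Proof.* Replace $H$ by the union of its cycles, which we may assume is nonempty. All degrees are then at least two, and $\sum_v(\deg v-2)\le2M-2$.

The paths of length $\ell$ from a fixed vertex form a tree, because there is no cycle of length at most $2\ell$. This tree has at most $2+\sum_v(\deg v-2)\le2M$ leaves, so there are at most $2M$ such paths.

Take one endpoint of each edge outside a spanning forest. This gives at most $M$ vertices meeting every cycle. If $H'$ has a cycle, it contains a path of length $\ell$ from one of these vertices. That event has probability at most $2M^2\exp(-\epsilon\ell)$, and always $d(H')\le M$. $\square$

Below, $m_*$ is sufficiently large, and implied constants depend only on $s_-$ and $\varrho$.

*Part 1: Choice of the thinning probability.*

Put $s_0=s_-$, $m_j=D(s_j)$ and
$$s_{j+1}=s_j\exp\{(\log m_j)^{-1/20}\}.$$
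Stop at the first $j$ with $m_{j+1}\le m_j^2$. Up to that index, $\log m_j\ge2^j\log m_0$. The increments of $\log s_j$ thus sum to at most $(\log m_0)^{-1/20}/(1-2^{-1/20})$, so all the $s_j$ used are at most $\varrho^2$. The process stops because $D\le n$.

We obtain $s$ and $s'=s\exp(\epsilon)\le\varrho^2$ such that
$$m\triangleq D(s)\ge D(s_-),\qquad\epsilon=(\log m)^{-1/20},\qquad D(s')\le m^2 .$$

*Part 2: The thinned design has many short disjoint cycles.*

Let $H=G_{s'}$, and generate $G_s$ by keeping each edge of $H$ with probability $\exp(-\epsilon)$. Put $\ell=\lceil16\epsilon^{-1}\log m\rceil$. By a fixed rule, choose a maximal family $\mathcal P(H)$ of edge-disjoint cycles of $H$ of length at most $2\ell$.

The Efron–Stein inequality, (1) and convexity give
$$\operatorname{Var}d(G_s)\le sD'(s)\le\frac{sD(s')}{s'-s}\le\frac{m^2}{\epsilon}.$$
Hence $E\,d(G_s)^2\le m^3$. Markov's inequality gives $P\{d(H)>m^5\}\le m^{-3}$. By the Cauchy–Schwarz inequality, the event $d(H)>m^5$ contributes at most $1$ to $E\,d(G_s)$.

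When $d(H)\le m^5$, remove the edges of $\mathcal P(H)$ and apply Lemma C.1 to what remains. Each removed edge accounts for at most one degree of freedom, so
$$E\{d(G_s)\mid H\}\le2\ell|\mathcal P(H)|+2m^{15}\exp(-\epsilon\ell)\le2\ell|\mathcal P(H)|+1 .$$
Thus $m\le2\ell\,E|\mathcal P(H)|+2$.

Define $\mu(C)\triangleq P\{C\in\mathcal P(H)\}$. Its total mass is at least $m/(4\ell)$. A nonempty edge set $T$ lies in at most one member of $\mathcal P(H)$, and only if $T\subseteq H$. Therefore
$$\mu\{C:C\supseteq T\}\le\varrho^{2|T|}. \tag{C.1}$$

*Part 3: Counting the possible overlaps.*

Let $b=\lceil(\log m)^{3/4}\rceil$. Choose a maximal family of edge-disjoint cycles of $G$ of length at most $b$, and let $R$ be the set of their edges.

Suppose first that $|R|\ge m/(8\ell)$. Then at least $m/(8\ell b^2)$ members of the family have a common length $L\le b$. The uniform distribution $\nu$ on them satisfies
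$$\mathcal E(\nu)\le8\ell b^2\varrho^{-2b}/m. \tag{C.2}$$

Suppose instead that $|R|<m/(8\ell)$. By (C.1), the cycles meeting $R$ have $\mu$-mass at most $|R|$. Hence, for some $L\le2\ell$, the cycles of length $L$ avoiding $R$ have mass at least $m/(16\ell^2)$. Let $\nu$ be $\mu$ restricted to those cycles and normalized.

Fix one such cycle $C'$ and let $C$ be any such cycle. Cut each into $q=\lceil L/\lfloor b/2\rfloor\rceil$ paths of length at most $b/2$. The union of two of these paths is a forest, since $G\setminus R$ has no cycle of length at most $b$. Their common edges therefore form a single path or the empty set.

It follows that $C\cap C'$ is a union of at most $q^2$ subpaths of $C'$. As $C$ varies, it takes at most $(L^2+1)^{q^2}$ values. Applying (C.1) to each nonempty value and averaging over $C'$ gives
$$\mathcal E(\nu)\le\frac{16\ell^2}{m}(L^2+1)^{q^2}. \tag{C.3}$$

Here $\ell=O\{(\log m)^{21/20}\}$ and $q^2=O\{(\log m)^{3/5}\}$. Both (C.2) and (C.3) thus yield
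$$L^4\mathcal E(\nu)\le\exp\{K(\log m)^{3/4}\}/m.$$
The right side decreases in $m$ for large $m$, and $m\ge D(s_-)\ge m_*$. This proves the theorem. $\square$

## D Proof of Theorem 3.3

When $D(s_-)\ge m_*$, the upper bound and (i) follow from Theorems 3.1 and 3.2 and from $D(s_-)\le n$. Otherwise they hold after enlarging $K$, because the errors of (2) are bounded.

For the lower bound, we need the following lemma. It says that a record is informative about its own error distribution only to the extent that slightly better data on the *other* records would predict its hidden effect.

**Lemma D.1.** *Let $(\sigma_e)$ be any random vector of signs, and let $b_e\in\{0,2\}$. Suppose $0<t<t+2\delta_0\le wt_*$, with $w,t_*\in(0,1)$. Given $\sigma$, let the $Y_e$ be independent signs with means $t_*\sigma_e$, and put*
$$p_e\triangleq E\big[\{E(\sigma_e\mid Y_{e'},\,e'\ne e)\}^2\big].$$
*For $\delta\in[0,\delta_0]$, let $Q_\delta$ be the law of signs $Z_e$ that are independent given $\sigma$, with means $(t+\delta b_e)\sigma_e$. Then*
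$$\mathrm{TV}(Q_0,Q_\delta)\le\delta\Big\{(1-w^2)^{-1}\sum_{e:\,b_e\ne0}p_e\Big\}^{1/2}.$$

*Proof.* Generate $Z$ by multiplying the $Y_e$ by independent signs with means $w_e=(t+\delta b_e)/t_*\le w$. Let $f$ be the indicator of an event, extended to a polynomial of degree at most one in each variable. Then $E\{f(Z)\mid Y\}=f(w_1Y_1,\dots,w_nY_n)$.

Let $f_e$ be the $e$th partial derivative of $f$ at this point. It does not depend on $Y_e$. Also $E(Y_e\mid Y_{-e})=t_*E(\sigma_e\mid Y_{-e})$. Hence
$$\frac{d}{d\delta}Ef(Z)=\sum_e\frac{b_e}{t_*}E(Y_ef_e)=\sum_eb_e\,E\{E(\sigma_e\mid Y_{-e})f_e\}. \tag{D.1}$$

Given $Y$, the $Z_e$ are independent with variances $1-w_e^2$, and $\operatorname{Cov}\{f(Z),Z_e\mid Y\}=(1-w_e^2)f_e$. Bessel's inequality gives
$$\sum_e(1-w_e^2)f_e^2\le\operatorname{Var}\{f(Z)\mid Y\}\le1/4 .$$
Applying the Cauchy–Schwarz inequality to (D.1) and integrating in $\delta$ completes the proof. $\square$

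*Part 1: A prior on the fixed effects.*

Fix $\varrho<t<t_*<s_+^{1/2}$. Fix $\gamma\in(0,1)$ so small that $t_*^2+\gamma<s_+$ and $1/(2+2\gamma)\ge\eta$. Let every fixed effect be $0$ or $\pi$, and put $\sigma_e=\exp(ix_e)\in\{\pm1\}$.

Following the coupling of Edwards and Sokal (1988), we introduce auxiliary indicators $B_e$. Give the fixed effects, $\mathbf A$ and $\mathbf B$ the joint law proportional to
$$\prod_e\big[\mathbf 1\{B_e=0\}+\gamma(1+\sigma_e)\mathbf 1\{B_e=1,\ A_e=0\}\big].$$
This law has three properties.

(a) Given the fixed effects, the pairs $(A_e,B_e)$ are independent. Moreover, $\pi_e=1/\{2+\gamma(1+\sigma_e)\}\in[\eta,1/2]$ and $P(B_e=1)\le\gamma$.

(b) Given $(\mathbf A,\mathbf B)$, the fixed effects are constant on each component of $B\triangleq\{e:B_e=1\}$, and are independent and uniform across components. No treated edge belongs to $B$.

(c) With $g=\gamma/(2+\gamma)$, we have $P(\bar x<g/8)\le\exp(-ng^2/4)$.

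The first two are immediate. For (c), the density of the fixed effects relative to the uniform law is proportional to
$$\prod_e(1+g\sigma_e)=(1-g^2)^{n/2}\exp(n\bar x\operatorname{artanh}g).$$
Expanding the product shows that its uniform mean is at least one. Since $\operatorname{artanh}g\le2g$, the product is at most $\exp(-ng^2/4)$ when $\bar x<g/8$. This proves (c).

*Part 2: The outcomes.*

Let $\omega=\arccos(\varrho/t)$, $\delta_0=(t_*-t)/4$ and $0\le\delta\le\delta_0$. Given the fixed effects, generate the potential outcomes independently across records and independently of $(\mathbf A,\mathbf B)$, as follows. Draw a fair sign $J_e$, and set
$$\exp(i\Theta_e^{(a)})=Z_e^{(a)}\exp(iJ_e\omega),$$
where $Z_e^{(a)}$ is a sign with conditional mean $\{t+a\delta(1+J_e)\}\sigma_e$.

For each value of the fixed effects, (C1)–(C4) hold with $\lambda_0=\varrho$ and $\lambda_1=\varrho+\delta\exp(i\omega)$. At $\delta=0$ we have $\tau=\xi=0$. At $\delta>0$, on the event $\mathcal H\triangleq\{\bar x\ge g/8\}$,
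$$\delta\sin\omega\le\tau<\pi/2,\qquad\xi\ge\delta g\cos(\omega)/8. \tag{D.2}$$
On $\mathcal H$ we also have $|\phi^{(a)}|\ge\varrho g/8$ for every $\delta$.

*Part 3: The two hypotheses are hard to distinguish.*

The data are a function of $(\mathbf A,\mathbf B,\mathbf J)$ and the signs $Z_e=Z_e^{(A_e)}$. The law of $(\mathbf A,\mathbf B,\mathbf J)$ does not depend on $\delta$. Condition on these vectors and apply Lemma D.1 with $b_e=A_e(1+J_e)$ and $w=(t+t_*)/(2t_*)$.

To bound $p_e$, we use the argument of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). Replace the $Y_{e'}$, $e'\neq e$, one at a time by observations that reveal $\sigma_{e'}$ with probability $t_*^2$ and otherwise reveal nothing.

Given the other current observations, let $\alpha$ be the mean of $\sigma_{e'}$ and let $\beta$ be its covariance with $\sigma_e$. Observing the binary variable $Y_{e'}$ raises the expected squared posterior mean of $\sigma_e$ by $t_*^2\beta^2/(1-t_*^2\alpha^2)$. Its replacement raises it by $t_*^2\beta^2/(1-\alpha^2)$, which is no smaller. Both gains are zero if $|\alpha|=1$.

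After all replacements, (b) shows that the posterior mean of $\sigma_e$ is zero unless the endpoints of $e$ are connected by $B$ together with the revealed edges. If $e$ is treated, this connection cannot use $e$ itself. By (a), once we average over $\mathbf B$, these edges are stochastically dominated by $G_{t_*^2+\gamma}$. Equation (1) and convexity now give
$$E\sum_eA_ep_e\le D'(t_*^2+\gamma)\le\frac{D(s_+)}{s_+-t_*^2-\gamma}.$$
By Jensen's inequality, the laws of the data at $0$ and at $\delta$ are within total variation distance $K_1\delta D_+^{1/2}$, where $K_1$ does not depend on the design.

*Part 4: Conclusion.*

Take $\delta=c_1D_+^{-1/2}$, with $c_1\le\delta_0$ so small that this distance is at most $1/4$. The two error probabilities of any test between the hypotheses then sum to at least $3/4$.

By (c), there is $n_0$ such that $P(\mathcal H)\ge3/4$ for all $n\ge n_0$. For such $n$, the probabilities of an error occurring together with $\mathcal H$ sum to at least $1/4$. Apply this to the test that compares the magnitude of an estimator with half the corresponding lower bound in (D.2). For one of the two hypotheses and some fixed effects in $\mathcal H$, the mean squared error is at least a constant multiple of $\delta^2$. This is the bound $c/D_+$.

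If $n<n_0$, set all fixed effects to zero and all $\pi_e$ to $1/2$. The total variation distance is then at most $n_0\delta$, and the same argument applies after reducing $c_1$.

It remains to obtain smooth densities in (ii). Carry out the construction with some $\tilde\varrho\in(\varrho,s_+^{1/2})$ in place of $\varrho$. Then add to each outcome an independent wrapped Cauchy error with mean direction zero and resultant length $\varrho/\tilde\varrho$. This cannot increase total variation distance. It leaves $\tau$ unchanged and multiplies $\lambda_a$, $\phi^{(a)}$ and $\xi$ by $\varrho/\tilde\varrho$. The resulting distributions have smooth densities and satisfy (C1)–(C4), which completes the proof. $\square$
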